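# No Best of Both Norms in Misspecified Off-Policy Value Function Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for linear value function estimation multiply the misspecification error by an *approximation factor*. Amortila, Jiang and Szepesvári (2023) found the optimal factor for the $L_2(\mu)$ norm and, separately, for the $L_\infty$ norm. With aliased states and full support, the two optima are attained by different estimators: LSTD and the solution of an abstract model. We show that no estimator attains both, and we determine the trade-off.

First, the $L_2(\mu)$ guarantee determines the estimator. On a large class of instances, an estimator whose factor is bounded by *any* finite function of their two instance parameters must output exactly the LSTD solution. Second, on instances where LSTD's factor is constant, we find the Pareto frontier between the two norms up to constants. It is traced by value iteration started from LSTD. Third, the optimal $L_\infty$ factor for estimators that output linear functions is exactly $1+\frac{2d}{d+1}\cdot\frac{1+\gamma}{1-\gamma}$, which corrects a published bound.

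## 1 Introduction

Value functions in reinforcement learning (RL) seldom lie in the class used to approximate them. A useful guarantee therefore compares the error of an estimator with the error of the best function in the class. The ratio of the two is the *approximation factor*, and it depends on the norm. The $L_2(\mu)$ norm, weighted by the data distribution, tolerates features that fail on rare states. The $L_\infty$ norm gives guarantees that survive a change of state distribution. A user who does not know how the features fail, or where the estimate will be used, would like both guarantees.

Amortila, Jiang and Szepesvári (2023), henceforth AJS, studied each norm for linear off-policy evaluation with infinite data. In most of their settings Least Squares Temporal Difference learning (LSTD) is optimal up to constants. One setting stands out: states are seen only through their features, and $\mu$ has full support. Here LSTD remains optimal in $L_2(\mu)$, but its $L_\infty$ factor can be arbitrarily large. Solving an abstract model gives the optimal $L_\infty$ factor $2/(1-\gamma)$, but AJS observe that this estimator can fail in $L_2(\mu)$. Their lower bounds treat one norm at a time, so they leave room for a third estimator that improves on both. We ask: *can one estimator have both guarantees, and if not, what does each cost in the other norm?*

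We give three answers, summarized in Table 1.

1. **LSTD is forced.** Suppose the features are centered, the chain has a common successor state, and either the mean rewards are small or (under a non-degeneracy condition) the horizon is long. With noisy rewards, any deviation from LSTD makes the $L_2(\mu)$ factor infinite over instances with the same data and the same AJS parameters. For injective features, a linear program decides exactly when this happens.
2. **The trade-off persists under good coverage.** We determine it in terms of $\|P\|_\mu$ and the leverage of the features. Even on-policy, an estimator with a uniformly bounded $L_\infty$ factor must pay the worst-case $L_2(\mu)$ factor $1/\sqrt{1-\gamma^2}$ on instances where LSTD's factor is arbitrarily close to $1$.
3. **Linear outputs have an exact price.** We find the optimal $L_\infty$ factor for such estimators in every dimension $d$. It exceeds the upper bound stated by AJS whenever $\gamma d>1$.

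To our knowledge, no earlier work shows that an approximation guarantee forces LSTD, or bounds the two factors jointly from below.

| Requirement on the estimator | Consequence | Matched by |
|---|---|---|
| Any AJS-type $L_2(\mu)$ bound | Equals LSTD on noisy absorbable instances | LSTD, exactly |
| Any AJS-type $L_2(\mu)$ bound | $L_\infty$ factor $\ge 1+\frac{\gamma(1+\gamma)}{\sigma_{\min}(A)}$ | LSTD, within a factor $1/\gamma$ |
| $L_\infty$ factor $\le\gamma^kL/2$ | $L_2(\mu)$ factor $\ge\frac12\big(\sum_{j=0}^k(\gamma\kappa)^{2j}\big)^{1/2}$ | $k$ backups of LSTD, up to constants |
| Finite $L_\infty$ factor, $L$ unrestricted | $L_2(\mu)$ factor $\ge(1-\gamma^2\kappa^2)_+^{-1/2}$ | Abstract model, exactly |
| Linear output | $L_\infty$ factor $\ge1+\frac{2d}{d+1}\frac{1+\gamma}{1-\gamma}$ | Theorem 6.1, exactly |

*Table 1: Results under aliasing and full support. Rows 3 and 4 concern instances with $\|P\|_\mu\le\kappa$, leverage at most $L$, and a constant $L_2(\mu)$ bound for LSTD. Terms are defined in Sections 2–5.*

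## 2 Problem setup

**Notation.** Fix $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$ and $K=(1+\gamma)H=2H-1$. We write $x_\pm=\max(\pm x,0)$, and $\mathbf 1$ for the all-ones vector. Inequalities between matrices are entrywise.

**Instances.** An instance $\mathcal I$ has a finite state space $\mathcal S$, a transition matrix $P$, and reward distributions $\mathcal R(s)$ on $[-1,1]$ with means $r(s)$. It also has a state distribution $\mu$ and features $\varphi:\mathcal S\to\mathbb R^d$ with $\|\varphi(s)\|_2\le1$. Its value function is $v=(I-\gamma P)^{-1}r$.

Let $\Phi$ be the matrix with rows $\varphi(s)^\top$, and let $D=\operatorname{diag}(\mu)$. Throughout, $\mu$ has full support and $\Sigma=\Phi^\top D\Phi$ is invertible. An instance is *noisy* if every $\mathcal R(s)$ gives positive probability to both $+1$ and $-1$. For example, rewards may take the values $\pm1$ with any means in $(-1,1)$.

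**Observation model.** A sample consists of $s\sim\mu$ and, independently given $s$, a reward $R\sim\mathcal R(s)$ and a successor $s'\sim P(s,\cdot)$. Except in Section 4.3, states are aliased and data are unlimited. The learner thus receives the law $\mathbb Q$ of $(\varphi(s),R,\varphi(s'))$.

An estimator $\hat v$ maps $\mathbb Q$ to a function of the features. It is *proper* if that function is always linear. Unless stated otherwise, our lower bounds allow improper estimators.

**Approximation factors.** Let $\|g\|_\mu^2=\sum_s\mu(s)g(s)^2$. The misspecification errors and approximation ratios are
$$
\varepsilon_\mu=\min_\theta\|\Phi\theta-v\|_\mu,\quad \varepsilon_\infty=\min_\theta\|\Phi\theta-v\|_\infty,\quad
\alpha_\mu=\frac{\|\hat v-v\|_\mu}{\varepsilon_\mu},\quad \alpha_\infty=\frac{\|\hat v-v\|_\infty}{\varepsilon_\infty}.
$$
In the ratios, $0/0=1$ and $x/0=\infty$ for $x>0$. Replacing a randomized estimator by its mean cannot increase either expected ratio, so we take estimators to be deterministic.

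## 3 Background

Let $\Pi_\mu=\Phi\Sigma^{-1}\Phi^\top D$ be the orthogonal projection onto linear functions. Put $A=\Phi^\top D(I-\gamma P)\Phi$ and $b=\Phi^\top Dr$. When $A$ is invertible, LSTD outputs $v_{\rm LSTD}=\Phi A^{-1}b$ (Bradtke and Barto, 1996). In that case define
$$
\bar\sigma=\sigma_{\min}(\Sigma^{-1/2}A\Sigma^{-1/2}),\qquad \beta(\mathcal I)=\sqrt{1+\gamma^2\|\Pi_\mu P\|_\mu^2/\bar\sigma^2},
$$
where $\|\cdot\|_\mu$ applied to a matrix is the operator norm.

Let $\Pi_\varphi$ denote conditional expectation given $\varphi(s)$ under $\mu$. The abstract Bellman operator is $\mathcal Tg=\Pi_\varphi(r+\gamma Pg)$. Its action on functions of the features is determined by $\mathbb Q$. Its fixed point $v_\varphi$ is the *Bayes estimator* of AJS.

**Fact 3.1** (AJS, Theorems 4.1, 5.1, 5.4 and 5.5). *If $A$ is invertible, LSTD has $\alpha_\mu\le\beta(\mathcal I)$ and $\alpha_\infty\le1+(1+\gamma)/\sigma_{\min}(A)$. The Bayes estimator always has $\alpha_\infty\le2H$, and no estimator has a smaller worst-case $L_\infty$ factor.*

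## 4 The $L_2(\mu)$ Guarantee Determines the Estimator

We consider a very weak form of LSTD's guarantee. An estimator is *$L_2$-bounded* if, for some finite-valued function $F$, it satisfies
$$
\alpha_\mu\le F(\|\Pi_\mu P\|_\mu,\bar\sigma)
$$
on every instance with $A$ invertible. The function $F$ may grow arbitrarily fast.

### 4.1 Under aliasing: only LSTD has a finite approximation factor

Fix an instance $\mathcal I$ with $A$ invertible, and write
$$
f=v_{\rm LSTD},\qquad \rho=f-r-\gamma Pf.
$$
The equations that define LSTD say that $\Phi^\top D\rho=0$. Let $\mathbb M(\mathcal I)$ be the set of instances with the same $\mathbb Q$ and the same $\|\Pi_\mu P\|_\mu$ as $\mathcal I$. These instances share $\Sigma$, $A$, $b$ and $\beta$.

**Definition 4.1.** The instance is *absorbable* if there are nonnegative $\mathcal S\times\mathcal S$ matrices $U^+,U^-$ such that
$$
U^++U^-\le P,\qquad \Phi^\top DU^\pm=0,\qquad \gamma U^+(H\mathbf 1-f)-\gamma U^-(H\mathbf 1+f)=\rho. \tag{1}
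$$

The matrices describe transitions that are diverted to states of value $\pm H$. The second condition says that the diverted mass is uncorrelated with the features. The third says that it cancels the Bellman residual of LSTD.

**Theorem 4.2.** *Let $\mathcal I$ be a noisy instance with $A$ invertible.*

1. *If $\mathcal I$ is absorbable, then an estimator has $\sup_{\mathbb M(\mathcal I)}\alpha_\mu<\infty$ if and only if $\hat v(\mathbb Q)=v_{\rm LSTD}$. In particular, every $L_2$-bounded estimator outputs $v_{\rm LSTD}$ on $\mathcal I$.*
2. *If $\mathcal I$ is not absorbable and $\varphi$ is injective, then every estimator has $\sup_{\mathbb M(\mathcal I)}\alpha_\mu<\infty$.*

*Proof (sketch).* Add two rarely sampled copies of the chain, one paying $+1$ forever and one paying $-1$. Divert transitions into them according to $U^\pm$. This changes neither $\mathbb Q$ nor $\|\Pi_\mu P\|_\mu$, and it brings the true value function arbitrarily close to $f$. Conversely, any sequence of nearly realizable instances in $\mathbb M(\mathcal I)$ yields a solution of (1) in the limit. Appendix A.1 has the details. ∎

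The next result shows that absorbable instances are plentiful.

**Theorem 4.3.** *Fix $(P,\mu,\varphi)$. Suppose that some state can be reached in one step from every state, and that $\Phi^\top Dm=0$ for some strictly positive vector $m$. Then the instance is absorbable in each of the following cases.*

1. *$A$ is invertible and $\|r\|_\infty$ is small enough.*
2. *$\Phi^\top D(I-P)\Phi$ is invertible, $\gamma$ is close enough to $1$, and $r$ is arbitrary.*

*The matrix in case 2 is invertible whenever $\mu$ is stationary.*

*Proof (sketch).* Both $m$ and $\rho$ are orthogonal to the features. We can therefore write $\rho$ as a difference of two nonnegative vectors that are also orthogonal to the features, and use them as diversion probabilities. Appendix A.2 gives an explicit threshold. ∎

The condition on $m$ says that the origin is interior to the convex hull of the features. It holds with $m=\mathbf 1$ for centered features. On these instances an $L_2$-bounded estimator has exactly the error of LSTD in every norm, so no improvement is possible on even one of them.

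Some such condition is needed. If a strictly positive function is linear in the features, then (1) forces $U^\pm=0$, and the instance is absorbable only when $\rho=0$. The conflict between the norms survives an intercept, as we show in Section 5.

### 4.2 Full support no longer helps in the $L_\infty$ norm

By Fact 3.1, full support allows an $L_\infty$ factor that does not depend on $\sigma_{\min}(A)$. An $L_2$-bounded estimator loses this benefit.

**Corollary 4.4.** *For every $y\in(0,1-\gamma)$ there is a five-state instance with $d=1$ and $\sigma_{\min}(A)=y$ on which every $L_2$-bounded estimator has*
$$
\alpha_\infty\ge1+\frac{\gamma(1+\gamma)}{\sigma_{\min}(A)}.
$$

The proof is in Appendix A.3. The bound is within a factor $1/\gamma$ of LSTD's upper bound. Letting $y\to0$ shows that no estimator has both AJS guarantees, even after each is weakened by an arbitrary finite amount.

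### 4.3 Without aliasing: large state spaces also force LSTD

With visible states and unlimited data, the learner can recover $v$. The picture changes if the statistical error must not depend on the number of states. Let $\mathcal I^N$ be obtained from $\mathcal I$ by splitting each state into $N$ equally likely copies, with the successor's copy chosen uniformly.

**Theorem 4.5.** *Let $\mathcal I$ be noisy and absorbable. Let $\hat v_n$ be a learner that knows $\mu$ and $\varphi$ and sees $n$ independent samples $(s,R,s')$. Suppose there are numbers $F,\zeta,\delta$ such that, on every instance in $\mathbb M(\mathcal I)$,*
$$
\Pr\big(\|\hat v_n-v\|_\mu\le F\varepsilon_\mu+\zeta\big)\ge1-\delta.
$$
*Then for every sufficiently small $\eta>0$ and every $N$ with $\eta N$ an integer, on $\mathcal I^N$ we have*
$$
\Pr\big(\|\hat v_n-v_{\rm LSTD}\|_\mu\le\zeta+(F+1)C\sqrt\eta\big)\ge1-\delta-\frac{4n^2}{\eta N},
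$$
*where $C=3(H+\|v_{\rm LSTD}\|_\infty)$.*

*Proof (sketch).* Hide the two rare chains of Theorem 4.2 at random among the copies. The learner cannot detect them until a copy repeats. See Appendix A.4. ∎

As $N\to\infty$, such a learner agrees with LSTD up to its own statistical error.

## 5 Approximation Ratios in Both Norms

The alternative instances in Section 4 have poor coverage: $\|P\|_\mu$ is large although $\|\Pi_\mu P\|_\mu$ is not. We now bound coverage directly, and measure how much of one guarantee can be traded for the other.

For $\kappa\in[1,\infty)$, $L\in(1,\infty]$ and $\beta>1$, let $\mathbb C(\kappa,L,\beta)$ be the class of instances with $A$ invertible and
$$
\|P\|_\mu\le\kappa,\qquad \max_s\|\Sigma^{-1/2}\varphi(s)\|_2\le L,\qquad \beta(\mathcal I)\le\beta.
$$
The case $\kappa=1$ is the on-policy case. The second quantity is the *leverage*; it gives $\|g\|_\infty\le L\|g\|_\mu$ for linear $g$. Write $a_\mu(\hat v)$ and $a_\infty(\hat v)$ for the suprema of the two ratios over this class, and put
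$$
G_k=\Big(\sum_{j=0}^k(\gamma\kappa)^{2j}\Big)^{1/2}.
$$
Thus $G_\infty=(1-\gamma^2\kappa^2)^{-1/2}$ if $\gamma\kappa<1$, and $G_\infty=\infty$ otherwise.

### 5.1 Value iteration from LSTD interpolates between the guarantees

Define $\hat v_k=\mathcal T^kv_{\rm LSTD}$. This is LSTD at $k=0$, and it converges to the Bayes estimator.

**Theorem 5.1.** *For every $k\ge0$,*
$$
a_\mu(\hat v_k)\le\beta G_k,\qquad a_\infty(\hat v_k)\le1+(1-\gamma^k)K+\gamma^k\beta L.
$$
*Moreover, $a_\mu(v_\varphi)\le G_\infty$ and $a_\infty(v_\varphi)\le2H$.*

*Proof (sketch).* Each backup multiplies the inherited $L_\infty$ error by at most $\gamma$, and the inherited $L_2(\mu)$ error by at most $\gamma\kappa$. See Appendix B.1. ∎

### 5.2 The interpolation is optimal

**Theorem 5.2.** *Every estimator has $a_\infty\ge\min(2H,L)$. If $a_\infty<\infty$, then*
$$
a_\mu^2\ \ge\ 1+\sum_{j\ge1}(\gamma\kappa)^{2j}\Big(1-\frac{a_\infty}{\gamma^{j-1}L}\Big)_+^2. \tag{2}
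$$
*If the estimator is proper and $a_\infty<L$, then $a_\mu=\infty$. All three bounds hold already for $d=1$.*

*Proof (sketch).* Most of the mass lies on two states with features near $\pm1/L$. These states make the instance easy for LSTD. The remaining mass lies on a ladder along which the features grow geometrically.

The data have two explanations. In the first, the ladder has value zero and $\varepsilon_\infty$ is at most about $1/L$. In the second, the value function is linear except at the end of the ladder. An $L_\infty$ guarantee for the first forces a small output on the ladder, which is costly in $L_2(\mu)$ for the second. See Appendix B.2. ∎

Combining the two theorems shows that the estimators $\hat v_k$ trace the whole frontier.

**Corollary 5.3.**

1. *Let $L<\infty$. For every estimator $\hat v$ with $a_\infty(\hat v)<\infty$, there is a $k$ such that*
$$
a_\mu(\hat v_k)\le2\beta\,a_\mu(\hat v),\qquad a_\infty(\hat v_k)\le(1+2\beta)\,a_\infty(\hat v).
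$$
2. *Let $L=\infty$. Every estimator with $a_\infty<\infty$ has $a_\mu\ge G_\infty$ and $a_\infty\ge2H$. The Bayes estimator attains both values.*

*Proof.* For part 1, take the least $k\ge0$ with $\gamma^kL\le2a_\infty(\hat v)$. For $1\le j\le k$, the bracket in (2) exceeds $1/2$. Hence $a_\mu(\hat v)\ge G_k/2$, and Theorem 5.1 gives the first inequality.

For the second, it suffices to show $1+(1-\gamma^k)K\le a_\infty(\hat v)$. If $k=0$, this holds because $a_\infty(\hat v)\ge\min(2H,L)>1$. If $k\ge1$, then $a_\infty(\hat v)<L$, so $a_\infty(\hat v)\ge2H=1+K$.

Part 2 is Theorems 5.1 and 5.2 with $L=\infty$. ∎

The constants in part 1 do not depend on $\gamma$, $\kappa$, $L$ or $d$. To read off the frontier, impose $a_\infty\le a$ with $4H\le a\le L$. The relevant $k$ is about $\log(L/a)/\log(1/\gamma)$. Up to factors depending on $\gamma,\kappa,\beta$, the best possible $a_\mu$ is
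$$
1\ \text{ if }\gamma\kappa<1,\qquad \sqrt{1+\log(L/a)}\ \text{ if }\gamma\kappa=1,\qquad (L/a)^{\log(\gamma\kappa)/\log(1/\gamma)}\ \text{ if }\gamma\kappa>1.
$$

Part 2 holds for every $\beta>1$. LSTD can therefore have factor $1.01$ on the entire class, while any estimator with a finite $L_\infty$ factor must pay $G_\infty$. This is also the bound that the Bayes estimator achieves with no assumption on the features. The implication $a_\infty<\infty\Rightarrow a_\mu\ge G_\infty$ remains true for features that include an intercept, provided $\beta>\sqrt{1+\gamma^2H^2}$ (Appendix B.2).

## 6 Approximation Ratios of Proper Estimators in the $L_\infty$ Norm

The Bayes estimator need not output a linear function. AJS (Corollary C.2) project it onto linear functions and state the factor $1+2H$. Their argument treats the $L_\infty$ projection as non-expansive, which it need not be; the triangle inequality gives $1+4H$. We determine the optimal constant.

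**Theorem 6.1.** *For every $d\ge1$, with the supremum taken over all instances of dimension $d$,*
$$
\min_{\hat v\ \mathrm{proper}}\ \sup_{\mathcal I}\ \alpha_\infty=1+\frac{2d}{d+1}\cdot\frac{1+\gamma}{1-\gamma}.
$$

*Proof (sketch).* Each parameter is the center of a ball whose radius is its abstract Bellman residual. These balls intersect pairwise, so they have a common point after dilation by $2d/(d+1)$. The estimator outputs that point. For the lower bound, we place a two-state aliasing construction at each vertex of a regular simplex. See Appendix C. ∎

For $d=1$ the optimum is $2H$, so properness is free. The optimum exceeds $1+2H$ exactly when $\gamma d>1$. In that range, no proper estimator has the guarantee stated in the corollary of AJS. Their conclusion that the factor has order $H$ is unaffected.

## 7 Related works

**Existing lower bounds.** The closest work is AJS, whose bounds use specially built instances and one norm at a time. We borrow their device of forcing an output with a realizable alternative, and the two-state chain of their Theorem 5.5. The middle condition of (1) comes from their Lemma 4.5, which characterizes when $\|\Pi_\mu P\|_\mu$ is finite.

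Perdomo et al. (2023) prove unidentifiability starting from general instances, but only for a restricted class of estimators. Theorem 4.2 starts from any noisy absorbable instance and covers all estimators. Mou et al. (2020) show that the factor of projected fixed-point methods is optimal up to constants when samples are scarce. Theorem 4.5 uses a collision argument in the same regime, and its conclusion concerns the output itself.

Our ladder uses the geometric error amplification of Wang et al. (2021) and Amortila et al. (2020). Jia et al. (2024) exploit the gap between true and aggregated dynamics, as does the second construction in Appendix B.2. Sutton and Barto (2018, Section 11.6) use aliased pairs to show that the Bellman error cannot be learned from features.

**Existing guarantees for LSTD.** The on-policy factor $1/\sqrt{1-\gamma^2}$ goes back to the analysis of Tsitsiklis and Van Roy (1997). Theorem 5.1 uses the standard contraction and orthogonality arguments from that line of work. Yu and Bertsekas (2010) give instance-dependent bounds, and Scherrer (2010) describes LSTD as an oblique projection. Amortila et al. (2026) identify a coverage parameter for its statistical error under realizability.

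**Misspecified estimation at large.** Maran and Szepesvári (2026) study the uniform error of least squares through its Lebesgue constant, and reduce it with auxiliary features. Their lower bounds concern least squares and ridge regression. In density estimation, the optimal proper and improper factors are $3$ and $2$ (Bousquet et al., 2019). The same pair arises from Theorem 6.1 and Fact 3.1 as $\gamma\to0$ and $d\to\infty$. The geometric constant $2d/(d+1)$ is due to Bohnenblust (1938) and, for unequal radii, Grünbaum (1959, 1960).

## 8 Conclusion

Under aliasing and full support, the two optimal guarantees of AJS cannot be combined. On noisy absorbable instances, the $L_2(\mu)$ guarantee admits no output other than LSTD. When coverage is bounded and LSTD's factor is constant, every achievable compromise is matched up to constants by some number of abstract Bellman backups of LSTD.

Our frontier is sharp only within factors of order $\beta$. Its dependence on $\beta$ when LSTD itself is ill-conditioned remains open, as does the trade-off for data that consist of longer trajectories.

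## A Proofs for Section 4

### A.1 Proof of Theorem 4.2

Let $g_t\in\mathbb R^d$ be column $t$ of $\Phi^\top DP$. Since $\|\Pi_\mu Ph\|_\mu=\|\Sigma^{-1/2}\Phi^\top DPh\|_2$ for every $h$,
$$
\|\Pi_\mu P\|_\mu^2=\lambda_{\max}\Big(\Sigma^{-1/2}\sum_t\frac{g_tg_t^\top}{\mu(t)}\,\Sigma^{-1/2}\Big). \tag{3}
$$
This expression is unchanged if a state $t$ is split into pieces that receive the same fractions of $g_t$ as of $\mu(t)$.

**Lemma A.1.** *Let $\mathcal I$ be noisy and absorbable, and put $C=3(H+\|f\|_\infty)$. For every sufficiently small $\eta>0$ there is an instance $\mathcal I_\eta\in\mathbb M(\mathcal I)$ with $3|\mathcal S|$ states whose value function satisfies $\|v_\eta-f\|_{\mu_\eta}\le C\sqrt\eta$. Here $f$ is viewed as a function of the features.*

*Proof.* Take $\eta\le1/4$ no larger than the mass that any $\mathcal R(s)$ gives to $+1$ or to $-1$. The states are pairs $(s,z)$, where the layer $z$ lies in $\{0,+,-\}$. State $(s,z)$ has feature $\varphi(s)$ and mass $w_z\mu(s)$, where $w_\pm=\eta$ and $w_0=1-2\eta$. In block form, the transition matrix is
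$$
P_\eta=\begin{pmatrix}P_0&U^+&U^-\\0&P&0\\0&0&P\end{pmatrix},\qquad P_0=P-U^+-U^-\ge0.
$$
The reward at $(s,\pm)$ is $\pm1$. The reward at $(s,0)$ has law $(\mathcal R(s)-\eta\delta_1-\eta\delta_{-1})/(1-2\eta)$, whose mean is $r(s)/(1-2\eta)$.

*The data are unchanged.* In every layer, the first coordinate of the successor has law $P(s,\cdot)$ and is independent of the reward. The reward laws of the three layers mix to $\mathcal R(s)$. Hence $(s,R,s')$ has its original law, and so $\mathbb Q$ is unchanged.

*The parameter is unchanged.* Since $\Phi^\top DU^\pm=0$, the new vector $g_{(t,z)}$ equals $w_zg_t$. By (3), $\|\Pi_\mu P\|_\mu$ is unchanged.

*The value is close to $f$.* The value is $\pm H$ on the layers $\pm$. Its restriction $u$ to layer $0$ solves
$$
u=\frac r{1-2\eta}+\gamma P_0u+\gamma H(U^+-U^-)\mathbf 1.
$$
The last condition of (1) rearranges to
$$
f=r+\gamma P_0f+\gamma H(U^+-U^-)\mathbf 1.
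$$
As $P_0$ is substochastic, $\|u-f\|_\infty\le2\eta H/(1-2\eta)\le4\eta H$. Therefore
$$
\|v_\eta-f\|_{\mu_\eta}^2\le16\eta^2H^2+2\eta(H+\|f\|_\infty)^2\le C^2\eta.\qquad∎
$$

**Part 1.** By Fact 3.1, the output $f$ has ratio at most $\beta(\mathcal I)$ throughout $\mathbb M(\mathcal I)$. Suppose instead that $\Delta=\|\hat v(\mathbb Q)-f\|_\mu>0$. On $\mathcal I_\eta$ the error is at least $\Delta-C\sqrt\eta$. Since $f$ is linear, $\varepsilon_\mu\le C\sqrt\eta$. The ratio diverges as $\eta\to0$.

**Part 2.** The error of a fixed output is at most $\|\hat v(\mathbb Q)\|_\infty+H$. It therefore suffices to show that $\varepsilon_\mu$ is bounded away from zero on $\mathbb M(\mathcal I)$. Suppose that $\varepsilon_\mu\to0$ along a sequence of instances $\mathcal I'\in\mathbb M(\mathcal I)$. We construct a solution of (1).

Since $\varphi$ is injective, each state $t$ of $\mathcal I'$ has a unique label $\ell(t)\in\mathcal S$ with the same feature. For a sampled transition $(t,R,t')$ of $\mathcal I'$, the triple $(\ell(t),R,\ell(t'))$ is distributed as a transition of $\mathcal I$. Put $e=v'-f\circ\ell$. Fact 3.1 gives $\|e\|_{\mu'}\to0$. Since $|v'|\le H$ and $\mu>0$, it follows that $\|f\|_\infty\le H$.

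Define
$$
\lambda^\pm(t)=\frac{e(t)_\pm}{H\mp f(\ell(t))}.
$$
Each numerator is at most its denominator, and we set $\lambda^\pm(t)=0$ when both vanish. Then $\lambda^\pm\ge0$ and $\lambda^++\lambda^-\le1$. The denominators take finitely many fixed values, so $\|\lambda^\pm\|_{\mu'}\to0$. Set
$$
U^\pm(x,y)=\mathbb E\big[\lambda^\pm(t')\,1\{\ell(t')=y\}\mid\ell(t)=x\big].
$$

The first condition of (1) holds exactly. For the second, column $y$ of $\Sigma^{-1/2}\Phi^\top DU^\pm$ has Euclidean norm
$$
\|\Pi_{\mu'}P'(\lambda^\pm1\{\ell=y\})\|_{\mu'}\le\|\Pi_\mu P\|_\mu\|\lambda^\pm\|_{\mu'}\to0.
$$
The left side of the third condition, at $x$, equals $\gamma\mathbb E[e(t')\mid\ell(t)=x]$. By the Bellman equation of $\mathcal I'$, this is $\rho(x)+\mathbb E[e(t)\mid\ell(t)=x]$, which tends to $\rho(x)$. Any limit point of the bounded sequence $(U^+,U^-)$ therefore solves (1), a contradiction. ∎

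### A.2 Proof of Theorem 4.3

Scale $m$ so that $m\ge\mathbf 1$. By the first hypothesis, there are a distribution $\nu$ and a number $p\in(0,1]$ with $P\ge p\,m\nu^\top$. We claim that the instance is absorbable whenever
$$
\|r\|_\infty+3\|f\|_\infty<\gamma pH. \tag{4}
$$
Indeed, $\|\rho\|_\infty\le\|r\|_\infty+2\|f\|_\infty$, so (4) gives $\|\rho\|_\infty<\gamma p(H-\|f\|_\infty)$. Define
$$
U^\pm=\frac{\|\rho\|_\infty m\pm\rho}{2\gamma(H\mp\nu^\top f)}\,\nu^\top\ \ge0.
$$
Then
$$
U^++U^-\le\frac{\|\rho\|_\infty}{\gamma(H-\|f\|_\infty)}\,m\nu^\top\le P.
$$
The second condition of (1) follows from $\Phi^\top Dm=\Phi^\top D\rho=0$. The third follows by substitution.

In case 1, $f$ is linear in $r$, so (4) holds for small $r$. In case 2, $A^{-1}$ exists and stays bounded as $\gamma\to1$. The left side of (4) is then bounded uniformly in $r$, while the right side diverges.

Finally, let $\mu$ be stationary and $g=\Phi\theta$. Then $g^\top D(I-P)g=\frac12\mathbb E[(g(s)-g(s'))^2]$. If this vanishes, the common successor makes $g$ constant. Since $m^\top Dg=0$, we get $g=0$ and hence $\theta=0$. ∎

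### A.3 Proof of Corollary 4.4

For a small $\tau>0$, take the following five states.

| State | Mass | Feature | Successor | Value |
|---|---|---|---|---|
| $u_\pm$ | $(1-\tau)/2$ each | $\pm a$ | $w_\pm$ with probability $1-\tau$, otherwise $z$ | $\pm\lambda$ |
| $w_\pm$ | $\tau/4$ each | $\pm1$ | $z$ | $\mp\lambda$ |
| $z$ | $\tau/2$ | $0$ | $z$ | $0$ |

Rewards take the values $\pm1$, with means $(I-\gamma P)v$. Direct calculation gives
$$
A=(1-\tau)a\big(a-\gamma(1-\tau)\big)+\frac\tau2,\qquad \frac b\lambda=(1-\tau)a\big(1+\gamma(1-\tau)\big)-\frac\tau2.
$$
Choose $a$ as the positive root of $A=y$. As $\tau\to0$, it converges to $a_0=(\gamma+\sqrt{\gamma^2+4y})/2\in(\gamma,1)$. Fix $\tau$ small enough that $a<1$ and $b/\lambda\ge\gamma(1+\gamma)$.

The features are centered and $z$ is a common successor. For small $\lambda>0$, Theorems 4.2 and 4.3 therefore force the output $v_{\rm LSTD}$. Its error at $w_+$ is $b/y+\lambda$. The choice $\theta=0$ shows that $\varepsilon_\infty\le\lambda$. ∎

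### A.4 Proof of Theorem 4.5

Partition $[N]$ uniformly at random into sets $Z_0,Z_+,Z_-$ of sizes $w_zN$. Define an instance $\mathcal I_Z$ on $\mathcal S\times[N]$ with the same $\mu$ and $\varphi$ as $\mathcal I^N$. A state $(s,i)$ with $i\in Z_z$ draws its reward and a successor $(t,z')$ as $(s,z)$ does in $\mathcal I_\eta$. It then moves to $(t,j)$, with $j$ uniform in $Z_{z'}$.

This splits the states of $\mathcal I_\eta$ evenly, so $\mathcal I_Z\in\mathbb M(\mathcal I)$ by (3). Lemma A.1 gives $\varepsilon_\mu\le\|v-f\|_\mu\le C\sqrt\eta$ on $\mathcal I_Z$. Hence the event
$$
\|\hat v_n-f\|_\mu\le\zeta+(F+1)C\sqrt\eta
$$
has probability at least $1-\delta$ under every $\mathcal I_Z$. The event does not depend on $Z$.

Now average over $Z$. The first coordinates and rewards in the sample have the same law as under $\mathcal I^N$. Condition on these and on the layers. The $2n$ copy indices are distinct except with probability at most $\binom{2n}2/(\eta N)\le2n^2/(\eta N)$. Given that they are distinct, symmetry makes them a uniform tuple of distinct indices.

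The sample is thus within total variation distance $2n^2/(\eta N)$ of one whose indices are an independent uniform distinct tuple. The same is true under $\mathcal I^N$. The triangle inequality completes the proof. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

**The $L_2(\mu)$ bound.** Since $r=v-\gamma Pv$,
$$
\hat v_{k+1}-v=(\Pi_\varphi v-v)+\gamma\Pi_\varphi P(\hat v_k-v).
$$
The two terms are orthogonal, and the first has norm at most $\varepsilon_\mu$. Induction from Fact 3.1 gives
$$
\|\hat v_k-v\|_\mu^2\le\Big(\sum_{j<k}(\gamma\kappa)^{2j}+\beta^2(\gamma\kappa)^{2k}\Big)\varepsilon_\mu^2\le\beta^2G_k^2\varepsilon_\mu^2.
$$
When $\gamma\kappa<1$, letting $k\to\infty$ in the first inequality gives the bound $G_\infty$ for $v_\varphi$.

**The $L_\infty$ bound.** Write $v_{\rm LSTD}=\Gamma v$, where $\Gamma=\Phi A^{-1}\Phi^\top D(I-\gamma P)$. This operator fixes linear functions. For $g$ orthogonal to them,
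$$
\|\Gamma g\|_\mu=\gamma\|\Phi A^{-1}\Phi^\top DPg\|_\mu\le\frac\gamma{\bar\sigma}\|\Pi_\mu Pg\|_\mu\le\sqrt{\beta^2-1}\,\|g\|_\mu.
$$
Cauchy–Schwarz now gives $\|\Gamma\|_\mu\le\beta$.

Write $v=\Phi\theta+e$ with $\|e\|_\infty=\varepsilon_\infty$, and put $h_k=\hat v_k-\Phi\theta$. Then $h_0=\Gamma e$ is linear, so $\|h_0\|_\infty\le L\beta\varepsilon_\infty$. Also,
$$
h_{k+1}=\Pi_\varphi(e-\gamma Pe+\gamma Ph_k).
$$
Hence $\|h_k\|_\infty\le\big((1-\gamma^k)K+\gamma^k\beta L\big)\varepsilon_\infty$. Adding $\|e\|_\infty$ gives the claim. The $L_\infty$ bound for $v_\varphi$ is in Fact 3.1. ∎

### B.2 Proof of Theorem 5.2

We specify instances by their value functions. Given finitely many functions $v_i$ on the same $(P,\mu,\varphi)$, use rewards in $\{\pm1\}$ with means $\lambda(I-\gamma P)v_i$, for one sufficiently small $\lambda>0$. Dividing values and outputs by $\lambda$ preserves all ratios, so we omit $\lambda$.

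**Lemma B.1.** *Partition the states into cells on each of which $\varphi(s)$ and $P(s,\cdot)$ are constant. If $(I-\gamma P)(v_1-v_0)$ has $\mu$-mean zero on every cell, then $v_0$ and $v_1$ generate the same $\mathbb Q$.*

*Proof.* Given the cell, the successor is independent of the reward. The law of a reward in $\{\pm1\}$ is determined by its mean. ∎

**Lemma B.2.** *Take a chain with scalar features $|\varphi|\le1$ and a positive distribution $\nu$ such that $\nu^\top P\le\kappa^2\nu^\top$. Fix $\delta\in(1/L,1)$. Add two* base states *with features $\pm\delta$, each of which moves to a uniformly random base state. Give each base state mass $(1-\eta)/2$, and give the original chain mass $\eta\nu$. For all sufficiently small $\eta>0$, the result lies in $\mathbb C(\kappa,L,\beta)$, whatever the rewards.*

*Proof.* We have $\mu^\top P\le\kappa^2\mu^\top$, so $\|P\|_\mu\le\kappa$ by Jensen's inequality. The leverage is at most $\Sigma^{-1/2}$, which tends to $1/\delta<L$.

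For any $g$, the function $Pg$ is constant on the base, where $\varphi$ has mean zero. Thus $|\langle\varphi,Pg\rangle_\mu|\le\kappa\sqrt\eta\,\|g\|_\mu$, and $\|\Pi_\mu P\|_\mu\le\kappa\sqrt{\eta/\Sigma}\to0$. Since $A/\Sigma\ge1-\gamma\|\Pi_\mu P\|_\mu$, we get $\beta(\mathcal I)\to1$. ∎

**Proof of (2).** Fix $J\ge1$. The ladder has states $(j,\sigma)$ with $0\le j\le J$ and $\sigma=\pm1$, and masses $\nu(j,\sigma)\propto\kappa^{2j}$.

- For $j\ge1$, state $(j,\sigma)$ has feature $\sigma\gamma^{j-1}$ and moves to $(j-1,\sigma)$.
- State $(0,\sigma)$ has feature $0$ and moves to level $J$ with a fresh uniform sign.

Then $\nu^\top P\le\kappa^2\nu^\top$. Add the base of Lemma B.2. Let $v_0$ and $v_1$ both equal $\varphi$ on the base. On the ladder, including level $0$, set
$$
v_0(j,\sigma)=0,\qquad v_1(j,\sigma)=\sigma\gamma^{j-1}.
$$
The function $(I-\gamma P)(v_1-v_0)$ equals $\sigma/\gamma$ at $(0,\sigma)$ and vanishes elsewhere. Apply Lemma B.1, with level $0$ as one cell and all other cells singletons. The estimator gives the same output $\hat v$ on the two instances.

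For $v_0$, the choice $\theta=0$ gives $\varepsilon_\infty\le\delta$. Hence
$$
|\hat v|\le a_\infty\delta\quad\text{on the ladder}. \tag{5}
$$

For $v_1$, the choice $\theta=1$ is exact outside level $0$. If $q$ is the total mass of that level, then $\varepsilon_\mu^2\le q/\gamma^2$. The output takes a single value on level $0$, so that level contributes at least $q/\gamma^2$ to the squared error. By (5), level $j\ge1$ contributes at least $q\kappa^{2j}(\gamma^{j-1}-a_\infty\delta)_+^2$. Therefore
$$
a_\mu^2\ge1+\sum_{j=1}^J(\gamma\kappa)^{2j}\big(1-a_\infty\delta\gamma^{1-j}\big)_+^2.
$$
Let $\delta\downarrow1/L$ and then $J\to\infty$.

**Proper estimators.** If $a_\infty<L$, choose $\delta$ with $a_\infty\delta<1$. For an output $\hat\theta\varphi$, inequality (5) at level $1$ gives $|\hat\theta|\le a_\infty\delta$. The error for $v_1$ is then at least $\sqrt{1-\eta}\,\delta(1-a_\infty\delta)$, from the base alone. Since $\varepsilon_\mu\le\sqrt\eta/\gamma$, the ratio diverges as $\eta\to0$.

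**Proof that $a_\infty\ge\min(2H,L)$.** Assume $a_\infty<\infty$. Fix $J\ge3$ and $\tau\in(0,1)$. Let $\pi_j\propto\tau^{-j}$ be a distribution on levels $1,\dots,J$, and put $\pi_0=0$. The states are $(j,-)$ with mass $\pi_j-\pi_{j-1}$ and, for $j\ge2$, $(j,+)$ with mass $\pi_{j-1}$.

- States at level $j<J$ move to $(j+1,+)$.
- States at level $J$ move to $(j,-)$ with probability $(\pi_j-\pi_{j-1})/\pi_J$.

These masses are stationary. The level is itself a Markov chain; call its transition matrix $\bar P$.

Put $e(j,\pm)=\pm1$. Let $h(j)$ be minus the mean of $e-\gamma Pe$ on level $j$. Then $|h|\le1+\gamma$, and $h(j)=1+\gamma-2\tau$ for $2\le j<J$. The function $\psi=(I-\gamma\bar P)^{-1}h$ satisfies $|\psi|\le K$. Moreover, $\psi(2)\to K$ as $\tau\to0$ and $J\to\infty$.

Give level $j$ the feature $\psi(j)/K$, and add the base of Lemma B.2. Let $v_0=0$. Let $v_1=\psi+e$ on the chain and $v_1=0$ on the base. On each level, $(I-\gamma P)v_1$ has mean $h-h=0$, so the data agree by Lemma B.1.

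Since $v_0$ is realizable, the output must be $0$. For $v_1$, its error is at least $\psi(2)+1$. The choice $\theta=K$ gives $\varepsilon_\infty\le\max(1,K\delta)$. Taking limits,
$$
a_\infty\ge\frac{K+1}{\max(1,K/L)}\ge\min(2H,L).\qquad∎
$$

**Adding an intercept.** Let $L=\infty$, and replace the features of the ladder instance by $(1,\varphi)/\sqrt2$. The two data distributions still agree, and the misspecification errors can only decrease. It remains to compute the limit of $\beta(\mathcal I)$ as $\eta\to0$.

The functions $\mathbf 1$ and $\varphi$ are orthogonal. The component of $\Pi_\mu P$ along $\varphi$ tends to zero, as before. Its component along $\mathbf 1$ has norm $\|(P^\top\mu)/\mu\|_\mu$. This tends to $1$, because the density ratio is $1$ on the base and at most $\kappa^2$ elsewhere. Since $P\varphi=0$ on the base, $\Sigma^{-1/2}A\Sigma^{-1/2}\to\operatorname{diag}(1-\gamma,1)$. Thus $\beta(\mathcal I)\to\sqrt{1+\gamma^2H^2}$, and the proof of (2) applies for every larger $\beta$.

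## C Proofs for Section 6

Put $c=2d/(d+1)$. We show that the optimal factor is $1+cK$.

### C.1 Upper bound

The following is Grünbaum's bound on the expansion constant of a normed space. We include a proof for completeness.

**Lemma C.1.** *Let $\|\cdot\|_*$ be a norm on $\mathbb R^d$. Suppose $B:\mathbb R^d\to[0,\infty)$ satisfies $\|\theta-\theta'\|_*\le B(\theta)+B(\theta')$ for all $\theta,\theta'$. Then some $\hat\theta$ satisfies $\|\hat\theta-\theta\|_*\le cB(\theta)$ for all $\theta$.*

*Proof.* If $B$ vanishes at a point, take that point. Otherwise, by Helly's theorem for compact convex sets, it suffices to treat $d+1$ points $\theta_i$ with $B_i=B(\theta_i)>0$.

Let $q=c-1\ge0$. Choose $t>0$ so that the weights $w_i=\frac12(t/B_i-q)_+$ sum to one. Suppose $k$ of them are positive. Summing over those indices gives $\sum t/B_i=2+kq$, so $\sum B_i\ge k^2t/(2+kq)$ by Cauchy–Schwarz. Hence
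$$
\sum_iw_iB_i\le\frac12\Big(kt-\frac{qk^2t}{2+kq}\Big)=\frac{kt}{2+kq}\le t,
$$
because $k(1-q)=2k/(d+1)\le2$. For $x=\sum_iw_i\theta_i$ and every $j$,
$$
\|x-\theta_j\|_*\le\sum_{i\ne j}w_i(B_i+B_j)\le t+B_j-2w_jB_j\le(1+q)B_j.\qquad∎
$$

Apply the lemma with
$$
\|u\|_*=\|(I-\gamma\Pi_\varphi P)\Phi u\|_\infty,\qquad B(\theta)=\|\Phi\theta-\mathcal T\Phi\theta\|_\infty.
$$
Both are determined by $\mathbb Q$. The first is a norm, since $\|u\|_*\ge(1-\gamma)\|\Phi u\|_\infty$. The hypothesis on $B$ is the triangle inequality. Output $\Phi\hat\theta$.

If $\theta^\star$ attains $\varepsilon_\infty$, then
$$
B(\theta^\star)=\|\Pi_\varphi(I-\gamma P)(\Phi\theta^\star-v)\|_\infty\le(1+\gamma)\varepsilon_\infty.
$$
Therefore $\|\Phi\hat\theta-v\|_\infty\le\varepsilon_\infty+H\|\hat\theta-\theta^\star\|_*\le(1+cK)\varepsilon_\infty$.

### C.2 Lower bound

Let $x_0,\dots,x_d\in\mathbb R^d$ be unit vectors forming a regular simplex. Thus $\sum_jx_j=0$, and $x_i^\top x_j=-1/d$ for $i\ne j$. Fix $p\in(1/2,1)$ and put $K_p=2pH-1$.

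For each $j$, take two states $(j,1)$ and $(j,2)$ with feature $x_j$ and masses $p/(d+1)$ and $(1-p)/(d+1)$. Both move to $(j,2)$. Let $\sigma_{ij}=1$ if $i=j$, and $\sigma_{ij}=-1$ otherwise. The parameters $\theta_i=cK_px_i$ satisfy
$$
\theta_i^\top x_j=(c-1+\sigma_{ij})K_p.
$$
With the reward convention of Appendix B.2, define $d+1$ instances by
$$
v_i(j,1)=\theta_i^\top x_j-\sigma_{ij},\qquad v_i(j,2)=\theta_i^\top x_j+\sigma_{ij}.
$$
Each has $\varepsilon_\infty\le1$. The mean of $(I-\gamma P)v_i$ on the pair with feature $x_j$ is
$$
(1-\gamma)\theta_i^\top x_j+\sigma_{ij}(1-2p-\gamma)=(1-\gamma)(c-1)K_p.
$$
This does not depend on $i$. By Lemma B.1, all the instances generate the same $\mathbb Q$.

A proper estimator therefore outputs the same $\hat\theta$ on all of them. Since $\sum_ix_i=0$, some $i$ has $\hat\theta^\top x_i\le0$. In instance $i$, the error at state $(i,2)$ is at least $1+cK_p$. Letting $p\to1$ gives $1+cK$. ∎
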